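# A Classification of the Eigenvalue Objectives of Multiset Canonical Correlation Analysis that Achieve Joint Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiset Canonical Correlation Analysis (mCCA) offers one method for each way of measuring the correlation among several variables. Whether these methods achieve Joint Blind Source Separation (JBSS) has so far been studied one method at a time. In this paper, we decide this question for whole classes of objectives that depend on the eigenvalues of the correlation matrix. We consider global optima for true covariance matrices under Kettenring's constraints, and call an objective *valid* if the true sources are optimal for a dense set of models. Among continuous objectives that are unchanged by adding an uncorrelated dataset, we find all that are valid for every number of datasets. For deflation, they are the maxima of a monotone function of the largest eigenvalue and a monotone function of the smallest. For estimating all components at once, they are the sums of a convex function of the eigenvalues. For estimating several but not all components at once, they are constant. For a fixed number of at least five datasets, the only nonconstant analytic functions of the ordered eigenvalues that are valid for deflation are monotone transformations of `maxvar` and `minvar`. Finally, deciding whether deflationary `genvar` or `ssqcor` fails to achieve JBSS is NP-hard, even with two sources per dataset. Their exact source identification conditions therefore cannot be checked in polynomial time unless P = NP.**

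***Index Terms*—multiset canonical correlation analysis, joint blind source separation, source identification conditions, contrast functions, deflation.**

## I. Introduction

Studies with many subjects or modalities produce datasets whose latent components are correlated with one another. Multiset Canonical Correlation Analysis (mCCA) extracts one variable from each dataset so that the extracted variables are as correlated as possible [1]. In Joint Blind Source Separation (JBSS), these variables are read as estimates of physical sources [2]. This reading is justified only if the optimum of the chosen objective is attained at the sources.

Four of the five objectives in [1] are functions of the eigenvalues of the correlation matrix: the largest eigenvalue (`maxvar`), the smallest (`minvar`), the product (`genvar`), and the sum of squares (`ssqcor`). Li et al. [2] give source identification conditions for `maxvar`, and Richard et al. [3] analyze mCCA in a shared-source model. The limits of identification from second-order statistics are established in [4], [5]. They are reached by Gaussian Independent Vector Analysis (IVA-G), which estimates all sources at once. Lehmann et al. [6] compare the five classical methods, prove conditions for `sumcor`, and conjecture conditions for `minvar`. On the basis of simulations, they suggest that deflationary `genvar` has the least restrictive conditions, and they recommend it for JBSS. They pose the conditions of `genvar` and `ssqcor` as an open problem.

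Behind this comparison lies a broader question: which measures of correlation recover the sources at all? Our contributions are the following. All concern global optima for true covariance matrices.

- We classify the continuous eigenvalue objectives that ignore uncorrelated datasets and are valid for every number of datasets. The answer depends on how many components are estimated together, and no nonconstant objective is valid both for deflation and for all-at-once estimation.
- For each fixed number of at least five datasets, we prove that `maxvar` and `minvar` are, up to monotone transformations, the only nonconstant analytic eigenvalue objectives that are valid for deflation.
- For Schur-convex objectives that strictly increase with the strength of correlation, we show that the excluded deflationary methods mix sources within a dataset on an open set of models.
- We prove that it is NP-hard to decide whether deflationary `genvar` or `ssqcor` fails. Unless P = NP, the open problem of [6] thus has no answer that is both exact and efficiently checkable.

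Our notion of validity adapts the contrast functions of source separation and projection pursuit [7], [8]. The sufficiency parts of the classification rest on familiar arguments. Bounds on extreme eigenvalues appear in [2] and, for nonlinear transformations, in [9]. All-at-once `genvar` and `ssqcor` correspond to orthogonal IVA-G [5] and to joint diagonalization [10]. Our contribution is the converse. Its closest mathematical relative is the description of closed matrix convex sets in one variable as matrix intervals [11]. That result allows arbitrary matrix coefficients, whereas JBSS allows only diagonal coefficients acting on correlation matrices. Rupnik et al. [12] show that optimizing `sumcor` is NP-hard. Their reduction uses the choice of signs, which affects neither eigenvalue objectives nor source identification.

Section II fixes the notation and Section III the setting. Section IV contains the classification, Section V the source identification conditions, and Section VI the discussion. Proofs are in the Appendix.

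## II. Notation

Vectors and matrices are bold, and $\oplus$ is the block-diagonal sum. The set $\mathcal C_K$ of positive definite $K\times K$ correlation matrices is regarded as an open subset of $\mathbb R^{K(K-1)/2}$. The correlation matrix of a covariance matrix $\boldsymbol\Sigma$ is $\operatorname{corr}(\boldsymbol\Sigma)$. A *pinching* of a matrix sets to zero all entries between different groups of a partition of the indices.

The eigenvalues of $\mathbf C\in\mathcal C_K$ are $\ell^{[1]}\ge\dots\ge\ell^{[K]}$. Its *centered spectrum* $\boldsymbol\mu$ is the list of the numbers $\ell^{[k]}-1$, and its *extremes* are
$$a=\ell^{[1]}-1,\qquad b=1-\ell^{[K]}.$$
We write $\mathcal J[\boldsymbol\mu]$ for the value of an eigenvalue objective $\mathcal J$ at $\boldsymbol\mu$, and $\boldsymbol\mu\sqcup\boldsymbol\nu$ for the concatenation of two lists. Lists with fewer than $K$ entries are padded with zeros.

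## III. Background

### A. Joint Blind Source Separation

We observe $K\ge 2$ datasets $\mathbf x^{[k]}=\mathbf A^{[k]}\mathbf s^{[k]}\in\mathbb R^N$, where $N\ge2$ and each $\mathbf A^{[k]}$ is invertible. The sources have zero mean and unit variance. The $n$th Source Component Vector (SCV) $\mathbf s_n=[s_n^{[1]},\dots,s_n^{[K]}]^{\mathsf T}$ has covariance matrix $\mathbf C_{\mathbf s_n}\in\mathcal C_K$, and different SCVs are uncorrelated. A *model* is a tuple $(\mathbf C_{\mathbf s_1},\dots,\mathbf C_{\mathbf s_N})\in\mathcal C_K^N$.

Following [4]–[6], we call a model *identifiable* if no $\mathbf C_{\mathbf s_n}$ is a permuted block-diagonal matrix, and $\mathbf C_{\mathbf s_n}\ne\boldsymbol\Gamma\mathbf C_{\mathbf s_m}\boldsymbol\Gamma$ for all $n\neq m$ and all diagonal sign matrices $\boldsymbol\Gamma$. Almost every model is identifiable.

### B. mCCA with a general objective

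The canonical variables $u_j^{[k]}=(\mathbf t_j^{[k]})^{\mathsf T}\mathbf x^{[k]}$, $k=1,\dots,K$, form the $j$th Canonical Component Vector (CCV) $\mathbf u_j$. We use Kettenring's constraints [1]: canonical variables have unit variance and are uncorrelated within each dataset. Equivalently, the vectors $\mathbf v_j^{[k]}=(\mathbf A^{[k]})^{\mathsf T}\mathbf t_j^{[k]}$ are orthonormal for each $k$. With $\mathbf D_{jn}=\operatorname{diag}(v_j^{[1]}(n),\dots,v_j^{[K]}(n))$, we have
$$\mathbf C_{\mathbf u_j}=\sum_{n=1}^N\mathbf D_{jn}\mathbf C_{\mathbf s_n}\mathbf D_{jn},\qquad\sum_{n=1}^N\mathbf D_{jn}^2=\mathbf I. \tag{1}$$

Estimating $r$ CCVs together means solving
$$\max\ \sum_{j=1}^r\mathcal J(\mathbf C_{\mathbf u_j}) \tag{2}$$
under these constraints. The case $r=N$ is *all-at-once* estimation. The case $r=1$ is the first stage of *deflation*. Once an SCV has been found, the next stage is the same problem for the remaining SCVs.

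We use the following assumptions on the objective.

- (O1) $\mathcal J$ is continuous on $\mathcal C_K$ and depends only on the eigenvalues. Without loss of generality, $\mathcal J(\mathbf I)=0$.
- (O2) $\mathcal J$ is defined for all $K$, and an uncorrelated dataset does not change it: $\mathcal J(\mathbf C\oplus1)=\mathcal J(\mathbf C)$.

Both hold for `maxvar`, `minvar`, `genvar`, and `ssqcor`, written respectively as
$$a,\qquad b,\qquad-\sum_k\log\ell^{[k]},\qquad\sum_k(\ell^{[k]}-1)^2.$$
The all-at-once analytical `sumcor` and `maxvar` methods reviewed in [6] use other constraints and are not instances of (2).

### C. Valid objectives

A feasible point of (2) is *separating* if every canonical variable equals a source up to sign. It is *correct* if, in addition, each CCV uses the same source index in all datasets.

**Definition 1.** *For given $r$, $N$, and $K$, an objective is* valid *if the models for which at least one maximizer of (2) is correct are dense in $\mathcal C_K^N$.*

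This is a weak requirement, as it allows any exceptional set of models with empty interior. An objective that is not valid fails on a nonempty open set of models. No generic assumption, such as distinctness of eigenvalues or eigenvectors, can then guarantee its success.

The feasible set is compact, so the optimal value is continuous in the model. Hence a continuous $\mathcal J$ is valid if and only if, for every model and every feasible point,
$$\sum_{j=1}^r\mathcal J(\mathbf C_{\mathbf u_j})\le\max_{n_1<\dots<n_r}\ \sum_{j=1}^r\mathcal J(\mathbf C_{\mathbf s_{n_j}}). \tag{3}$$

## IV. Classification of the objectives

In this section, we determine the valid objectives, first across all numbers of datasets and then for a fixed number. We then describe how the other objectives fail.

### A. Objectives defined for any number of datasets

**Theorem 1** (Classification)**.** *Let $\mathcal J$ satisfy* (O1) *and* (O2)*, and fix $N\ge2$ and $1\le r\le N$. Then $\mathcal J$ is valid for every $K$ if and only if the following holds.*

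1) *For $r=1$: there are nondecreasing functions $g$ and $h$ with $g(0)=h(0)=0$ such that*
$$\mathcal J(\mathbf C)=\max\big\{g(\ell^{[1]}-1),\ h(1-\ell^{[K]})\big\}. \tag{4}$$
2) *For $1<r<N$: $\mathcal J$ is identically zero.*
3) *For $r=N$: there is a convex function $f$ on $(0,\infty)$ with $f(1)=0$ such that*
$$\mathcal J(\mathbf C)=\sum_{k=1}^Kf(\ell^{[k]}). \tag{5}$$

The proof is given in Appendix B. No smoothness, monotonicity, or convexity of $\mathcal J$ is assumed.

The form (4) gives $\mathcal J(\mathbf C\oplus\mathbf C)=\mathcal J(\mathbf C)$, whereas (5) gives $\mathcal J(\mathbf C\oplus\mathbf C)=2\mathcal J(\mathbf C)$. The two classes therefore share only the zero objective. Table I shows the result for the classical objectives.

Table I. Validity for every number of datasets.

| Objective | $r=1$ | $1<r<N$ | $r=N$ |
|---|---|---|---|
| `maxvar`, `minvar` | ✓ | ✗ | ✗ |
| `genvar`, `ssqcor` | ✗ | ✗ | ✓ |

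### B. A fixed number of datasets

Theorem 1 leaves open whether a deflationary objective could be tailored to one value of $K$. For analytic objectives and $K\ge5$, it cannot. Assumption (O2) is not needed here.

**Theorem 2** (Uniqueness of `maxvar` and `minvar`)**.** *Fix $K\ge5$ and $N\ge2$. Let $\mathcal J$ be nonconstant, satisfy* (O1)*, and be a real-analytic function of the eigenvalues on the set $\ell^{[1]}>\dots>\ell^{[K]}>0$, $\sum_k\ell^{[k]}=K$. Then $\mathcal J$ is valid for $r=1$ if and only if it is a strictly increasing function of $\ell^{[1]}$ alone or a strictly decreasing function of $\ell^{[K]}$ alone.*

The proof is given in Appendix C. Besides `genvar` and `ssqcor`, the theorem excludes the sum of the two largest eigenvalues, the spectral entropy, and the condition number.

A lower bound on $K$ is necessary, because `ssqcor` is valid for $K=3$ (Appendix C). We do not know whether Theorem 2 holds for $K=4$.

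### C. Failure by mixing

A separating solution that is not correct could be repaired by realigning sources across datasets. We now show that the failure is more serious for objectives that reward correlation in the following sense.

- (O3) $\mathcal J$ is Schur-convex, i.e., $\mathcal J[\boldsymbol\nu]\le\mathcal J[\boldsymbol\mu]$ whenever $\boldsymbol\mu$ majorizes $\boldsymbol\nu$. Moreover, $\mathcal J[\sigma\boldsymbol\mu]<\mathcal J[\boldsymbol\mu]$ for $\boldsymbol\mu\ne\mathbf 0$ and $0\le\sigma<1$.

All four classical eigenvalue objectives satisfy (O3).

**Theorem 3** (Mixing)**.** *Let $r=1$ and $N\ge2$, and let $\mathcal J$ satisfy* (O3)*. If $\mathcal J$ satisfies* (O1) *and* (O2) *but is not of the form (4), then for some $K$ there is a nonempty open set of models for which no maximizer is separating. The same conclusion holds for a given $K\geq5$ if $\mathcal J$ satisfies the hypotheses of Theorem 2 but has neither of the two forms stated there.*

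The proof is given in Appendix D. For `genvar` and `ssqcor`, mixing already occurs with four datasets.

**Example 1.** Let $K=4$ and $N=2$. Let $\mathbf C_{\mathbf s_1}$ and $\mathbf C_{\mathbf s_2}$ be tridiagonal, with superdiagonals $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. A separating CCV has at most two nonzero superdiagonal entries. Its determinant is at least $\frac12$, and the squares of these entries sum to at most $\frac12$. Now take
$$u^{[k]}=s_1^{[k]}\cos\theta_k+s_2^{[k]}\sin\theta_k \tag{6}$$
with $\boldsymbol\theta=(0,\frac\pi6,\frac\pi3,\frac\pi2)$. All three superdiagonal entries equal $\sqrt3/4$. The determinant is $\frac{121}{256}<\frac12$ and the sum of squares is $\frac9{16}>\frac12$. Both methods therefore mix the sources, for this model and for all models near it.

## V. Source identification conditions

### A. Valid objectives

Validity only asks that some maximizer be correct. For the main valid objectives, all maximizers are correct for almost every model. The `maxvar` case below is essentially that of [2], and the condition in part 2 is that of [4], [5].

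**Proposition 1.**

1) *Suppose that the largest (smallest) eigenvalues of the $\mathbf C_{\mathbf s_n}$ are distinct across SCVs, and that no corresponding eigenvector has a zero entry. Then deflationary* `maxvar` *(*`minvar`*) achieves JBSS. Almost every model satisfies these conditions.*
2) *If $f$ in (5) is strictly convex and the model is identifiable, then every maximizer for $r=N$ is correct.*

The proof is given in Appendix E. Part 1 is Conjecture 1 of [6] with an added condition on the eigenvectors, which cannot be omitted. For example, the $3\times3$ correlation matrix with $c_{12}=0.5$ and $c_{13}=c_{23}=0.1$ has the eigenvector $[1,-1,0]^{\mathsf T}$ for its smallest eigenvalue. If `minvar` selects this SCV first, the third canonical variable is arbitrary.

### B. Deflationary `genvar` and `ssqcor`

Since these methods succeed for some models and fail for others, one would like a test that tells the two cases apart.

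**Theorem 4** (Hardness)**.** *For deflationary* `genvar`*, and likewise for deflationary* `ssqcor`*, the following is NP-hard. Given an identifiable model with $N=2$ and rational entries, where $K$ is part of the input, distinguish between these cases:*

1) *every maximizer is correct, so that JBSS is achieved;*
2) *no maximizer is separating.*

The proof is given in Appendix F. Unless P = NP, no condition that can be checked in polynomial time is necessary and sufficient for these methods, even when the true SCV covariance matrices are known.

## VI. Summary and Discussion

We have classified the eigenvalue objectives that are valid for JBSS, under (O1) and (O2) for all $r$, and under analyticity for deflation with fixed $K\ge5$. In these classes, a valid deflationary objective cannot use any eigenvalue other than the extreme ones. In particular, the conditions of `genvar` are not less restrictive than those of `maxvar`. For almost every model near Example 1, `maxvar` achieves JBSS and `genvar` mixes the sources.

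This does not conflict with the simulations in [6]. For convex $f$, apply Jensen's inequality to each eigenvector of $\mathbf C_{\mathbf u_1}$ in (1) and sum. This gives
$$\operatorname{tr}f(\mathbf C_{\mathbf u_1})\le\sum_{n,k}v_1^{[k]}(n)^2\,[f(\mathbf C_{\mathbf s_n})]_{kk}.$$
If each $f(\mathbf C_{\mathbf s_n})$ has a constant diagonal, the right-hand side is a weighted mean of the values $\operatorname{tr}f(\mathbf C_{\mathbf s_n})$. Deflation then succeeds whenever these values are distinct. Experiments C and D of [6] have this symmetry, because their SCVs are equicorrelated up to signs. Example 1 does not, because its SCVs are strong in different datasets.

As far as source identification is concerned, our results suggest the following.

- For deflation, `maxvar` and `minvar` carry a guarantee for almost every model, and `genvar` and `ssqcor` do not.
- `genvar` and `ssqcor` should be optimized over all $N$ CCVs together. They then recover the sources of every identifiable model. Optimizing only a few leading CCVs together does not give this guarantee.

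We have not compared statistical efficiency or studied the local optima of numerical methods. These topics, and the case $K=4$ of Theorem 2, remain for future work.

## Appendix

We use three standard facts [13], [14].

- (F1) A real symmetric matrix with zero trace is orthogonally similar to one with zero diagonal. Hence every list with entries greater than $-1$ and sum zero is a centered spectrum.
- (F2) The eigenvalues of a symmetric matrix majorize those of any convex combination of orthogonally similar copies, and in particular those of any pinching. Sums of a convex function are Schur-convex. For a strictly convex function, equality under majorization forces equal lists.
- (F3) For symmetric $\mathbf C$, the maximum of $\operatorname{tr}(\mathbf P\mathbf C)$ over orthogonal projections $\mathbf P$ of rank $j$ is the sum of the $j$ largest eigenvalues. The range of any maximizer is invariant under $\mathbf C$.

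### A. Two rules for deflation

A centered spectrum $\boldsymbol\nu$ is a *contraction* of $\boldsymbol\mu$ if, after reordering, each $\nu_k$ lies between $0$ and $\mu_k$, endpoints included.

**Lemma 1.** *Let $\mathcal J$ satisfy* (O1) *and be valid for $r=1$, some $N\ge2$, and a given $K$. Then:*

- (R1) *$\mathcal J[\boldsymbol\nu]\le\mathcal J[\boldsymbol\mu]$ if $\boldsymbol\nu$ is a contraction of $\boldsymbol\mu$.*
- (R2) *$\mathcal J[\boldsymbol\mu\sqcup\boldsymbol\nu]=\max\{\mathcal J[\boldsymbol\mu],\mathcal J[\boldsymbol\nu]\}$ for centered spectra of total length at most $K$.*

*Proof.* Applying (3) to the model $(\mathbf C_1,\mathbf C_2,\dots,\mathbf C_2)$ gives
$$\mathcal J(\mathbf D_1\mathbf C_1\mathbf D_1+\mathbf D_2\mathbf C_2\mathbf D_2)\le\max\{\mathcal J(\mathbf C_1),\mathcal J(\mathbf C_2)\} \tag{7}$$
for all diagonal matrices with $\mathbf D_1^2+\mathbf D_2^2=\mathbf I$.

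(R1) Both lists sum to zero. So $\boldsymbol\nu$ is reached from $\boldsymbol\mu$ in finitely many steps, each replacing two entries $x>0>-y$ by $x-t$ and $-y+t$, with $0<t\le\min(x,y)$. For one such step, consider
$$\begin{bmatrix}0&\sqrt{xy}\\ \sqrt{xy}&x-y\end{bmatrix}\oplus\operatorname{diag}(\text{other entries}).$$
Its first block has eigenvalues $x$ and $-y$. Its trailing $(K-1)\times(K-1)$ block has zero trace. By (F1), an orthogonal transformation of the last $K-1$ coordinates turns it into a matrix $\mathbf M$ with zero diagonal.

Let $\sigma^2=(x-t)(y-t)/(xy)$, $\mathbf D_1=\operatorname{diag}(\sigma,1,\dots,1)$, and $\mathbf D_2=\operatorname{diag}(\sqrt{1-\sigma^2},0,\dots,0)$. With $\mathbf C_1=\mathbf C_2=\mathbf I+\mathbf M$, the matrix on the left of (7) is $\mathbf I+\mathbf D_1\mathbf M\mathbf D_1$. Since $\mathbf D_1$ commutes with the transformation, the centered spectrum of this matrix is the list after the step.

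(R2) Let $\mathbf C'$ and $\mathbf C''$ have centered spectra $\boldsymbol\mu$ and $\boldsymbol\nu$, padded to total length $K$. In (7), take $\mathbf C_1=\mathbf C'\oplus\mathbf I$, $\mathbf C_2=\mathbf I\oplus\mathbf C''$, $\mathbf D_1=\mathbf I\oplus\mathbf 0$, and $\mathbf D_2=\mathbf 0\oplus\mathbf I$. This gives "$\le$", and (R1) gives "$\ge$". □

### B. Proof of Theorem 1

The proof has four steps.

1) Show that (4) and (5) are valid.
2) Derive (4) from (R1) and (R2).
3) Exclude nonzero objectives for $1<r<N$.
4) Derive (5) for $r=N$.

*Proof.* 1) For a unit vector $\mathbf p$, (1) gives
$$\mathbf p^{\mathsf T}\mathbf C_{\mathbf u_1}\mathbf p=\sum_n(\mathbf D_{1n}\mathbf p)^{\mathsf T}\mathbf C_{\mathbf s_n}(\mathbf D_{1n}\mathbf p),\qquad\sum_n\|\mathbf D_{1n}\mathbf p\|^2=1. \tag{8}$$
Thus each extreme of $\mathbf C_{\mathbf u_1}$ is at most the largest corresponding extreme of the SCVs. So (4) satisfies (3).

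For $r=N$, the block matrix $\mathbf D=[\mathbf D_{jn}]$ is orthogonal, and $\bigoplus_j\mathbf C_{\mathbf u_j}$ is a pinching of $\mathbf D(\bigoplus_n\mathbf C_{\mathbf s_n})\mathbf D^{\mathsf T}$. By (F2), (5) satisfies (3). The zero objective is trivially valid.

2) By Lemma 1 and (O2), the rules hold for lists of all lengths. Suppose that $\boldsymbol\nu$ has length $m$ and that its extremes are at most those of $\boldsymbol\mu$. Then $\boldsymbol\nu$, padded with zeros, is a contraction of the concatenation of $m$ copies of $\boldsymbol\mu$. The two rules give $\mathcal J[\boldsymbol\nu]\le\mathcal J[\boldsymbol\mu]$.

Hence, away from the identity, $\mathcal J=\psi(a,b)$ for a function $\psi\ge0$ that is nondecreasing in both arguments. Every pair in $(0,\infty)\times(0,1)$ occurs, since $a$ and $-b$ can be completed to a zero sum by small entries. By (R2),
$$\psi(a,b)=\max\{\psi(a,b'),\psi(a',b)\},\qquad 0<a'\le a,\quad0<b'\le b.$$
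Letting $a',b'\to0$ gives (4), with $g(a)=\inf_{b'}\psi(a,b')$ and $h(b)=\inf_{a'}\psi(a',b)$ for $a,b>0$.

3) Fix a correlation matrix $\mathbf C$. Take $N$ groups of datasets, and let $\mathbf C_{\mathbf s_n}$ equal $\mathbf C$ on group $n$ and the identity elsewhere. By (O2), the right-hand side of (3) is $r\mathcal J(\mathbf C)$.

Since $r<N$, there is a separating point that avoids source $n$ in group $n$, for every $n$. All its CCVs have covariance $\mathbf I$, so $\mathcal J(\mathbf C)\ge0$. This holds for every $\mathbf C$. Next, let the first CCV use source $n$ in group $n$. Then
$$\mathcal J(\underbrace{\mathbf C\oplus\dots\oplus\mathbf C}_{N})\le r\mathcal J(\mathbf C). \tag{9}$$

Now take the model $(\mathbf C'\oplus\mathbf C'',\mathbf I,\dots,\mathbf I)$. Start from the first $r\ge2$ SCVs and exchange sources 1 and 2 in the datasets of $\mathbf C''$. Then (3) gives
$$\mathcal J(\mathbf C')+\mathcal J(\mathbf C'')\le\mathcal J(\mathbf C'\oplus\mathbf C''). \tag{10}$$
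By (9) and (10), $N\mathcal J(\mathbf C)\le r\mathcal J(\mathbf C)$. Thus $\mathcal J(\mathbf C)=0$.

4) For $r=N$, the same exchange gives (10). Applied to the model $(\mathbf C'\oplus\mathbf I,\mathbf I\oplus\mathbf C'',\mathbf I,\dots,\mathbf I)$, it gives the reverse inequality. So $\mathcal J$ is additive under concatenation.

Regard lists as elements of the free abelian group on the set $(-1,\infty)$. By additivity, $\mathcal J$ extends to a homomorphism on the subgroup of formal differences of centered spectra. Since $\mathbb R$ is divisible, it extends to the whole group. Thus $\mathcal J[\boldsymbol\mu]=\sum_kf_0(\mu_k)$ for some function $f_0$ with $f_0(0)=0$.

Let $x\ge y$ and $t>0$ with $y-t>-1$. Choose $\mathbf C=\mathbf C'\oplus\mathbf C''$ such that $\mathbf C'$ has the eigenvalue $1+x$ and $\mathbf C''$ has the eigenvalue $1+y$. Let $\mathbf p$ and $\mathbf q$ be corresponding unit eigenvectors of $\mathbf C$, supported on the respective blocks. Then
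$$\mathbf E=\sqrt{t(x-y+t)}\,(\mathbf p\mathbf q^{\mathsf T}+\mathbf q\mathbf p^{\mathsf T})$$
has zero diagonal. The centered spectra of $\mathbf C\pm\mathbf E$ both arise from that of $\mathbf C$ by replacing $(x,y)$ with $(x+t,y-t)$.

In the model $(\mathbf C+\mathbf E,\mathbf C-\mathbf E,\mathbf I,\dots,\mathbf I)$, rotate the first two sources by $\pi/4$ in every dataset. Both resulting CCVs have covariance $\mathbf C$, so (3) gives
$$f_0(x)+f_0(y)\le f_0(x+t)+f_0(y-t).$$
Ng's theorem [15] states that a function on an open interval with this property, called Wright convexity, is the sum of a convex function and an additive function on $\mathbb R$. The additive part contributes nothing to $\mathcal J$ because $\sum_k\mu_k=0$. This proves (5). □

### C. Proof of Theorem 2

Sufficiency follows from (8). Necessity uses validity only through (R1) and (R2), and has three steps.

1) Find an open set of spectra on which $\mathcal J$ depends only on $(a,b)$.
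2) Extend this property by analyticity.
3) Eliminate one of the two extremes.

*Proof.* 1) Let $\Omega$ be the convex set of strictly decreasing centered spectra of length $K$. Since $K\ge5$, we can write $K=3i+2j$ with $i\in\{1,2\}$, $j\ge0$, and $m=i+j\ge2$. For $b<a<2b$, put $\tau=a-b$ and
$$\boldsymbol\alpha=(a,-\tau,-b).$$

Let $U$ consist of those $\boldsymbol\mu\in\Omega$ whose extremes satisfy $b<a<2b$ and whose other $K-2$ entries comprise

- $m-1$ entries in $(0,b)$,
- $i$ entries in $(-\tau,0)$,
- $m-1$ entries in $(-b,-\tau)$.

This set is open in $\Omega$. To see that it is nonempty, take $\tau=b/4$ and any $i$ distinct entries in $(-\tau,0)$. Together with $a$ and $-b$, they sum to a number in $(-\tau,\tau)$. The remaining entries can be chosen distinct with any total in $(-(m-1)b,(m-1)(b-\tau))$, and this interval contains $(-\tau,\tau)$.

For $\boldsymbol\mu\in U$, let $\boldsymbol\omega$ be the concatenation of $i$ copies of $\boldsymbol\alpha$ and $j$ copies of $(b,-b)$. It has length $K$. After padding, $\boldsymbol\alpha$ is a contraction of $\boldsymbol\mu$, because $m\ge2$. Moreover, $\boldsymbol\mu$ is a contraction of $\boldsymbol\omega$, and $(b,-b)$ is a contraction of $\boldsymbol\alpha$. Therefore
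$$\mathcal J[\boldsymbol\alpha]\le\mathcal J[\boldsymbol\mu]\le\mathcal J[\boldsymbol\omega]=\mathcal J[\boldsymbol\alpha].$$

2) By step 1, the derivative of $\mathcal J$ in every direction that preserves $\mu_1$, $\mu_K$, and the sum vanishes on $U$. By analyticity, it vanishes on $\Omega$. The fibers of $\boldsymbol\mu\mapsto(a,b)$ are convex. Hence $\mathcal J=\psi(a,b)$ on $\Omega$, where $\psi$ is analytic on the convex image
$$\Omega'=\{(a,b):0<b<1,\ b/(K-1)<a<(K-1)b\}.$$
By continuity, this identity also holds for spectra with repeated entries whose extremes lie in $\Omega'$.

3) Let $b<c<a<2b$ and $a<1$. The list $\boldsymbol\alpha\sqcup(c,-c)$ has length $5\le K$, so (R2) gives $\psi(a,c)=\max\{\psi(a,b),\psi(c,c)\}$. Hence
$$\big(\psi(a,c)-\psi(a,b)\big)\big(\psi(a,c)-\psi(c,c)\big)=0$$
on a convex open set of triples $(a,b,c)$. One of the two analytic factors must vanish identically. One partial derivative of $\psi$ then vanishes on an open set, and so on all of $\Omega'$.

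Thus $\mathcal J$ is a function of $a$ alone or of $b$ alone, first on $\Omega$ and then on $\mathcal C_K$ by continuity. This function is nondecreasing by (R1), applied to $\sigma\boldsymbol\mu$ with $0\le\sigma\le1$. Being analytic and nonconstant, it is strictly increasing. □

For $K=3$, the number $(c_{12}^2+c_{13}^2+c_{23}^2)^{1/2}$ is the largest eigenvalue of the Hermitian matrix with entries $\mathrm i\operatorname{sign}(l-k)c_{kl}$. These Hermitian matrices also combine according to (1). The argument of (8) then shows that `ssqcor` is valid.

### D. Proof of Theorem 3

The proof has three steps.

1) Construct a curve of covariance matrices on which $\mathcal J$ has an interior maximum.
2) Choose the curve so that splitting the datasets into two groups of size at least two strictly lowers $\mathcal J$.
3) Use two points near the maximum as SCV covariance matrices.

*Proof.* 1) A contraction of $\boldsymbol\mu$ is majorized by $\boldsymbol\mu$, so (O3) implies (R1). If (R2) also held, step 2 of Appendix B, or Appendix C, would give one of the excluded forms. Hence there are $\mathbf C'$ and $\mathbf C''$ of total size $K$ with
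$$\mathcal J(\mathbf C'\oplus\mathbf C'')>\max\{\mathcal J(\mathbf C'\oplus\mathbf I),\mathcal J(\mathbf I\oplus\mathbf C'')\}.$$
For $0\le t\le1$, $\delta>0$, and symmetric $\mathbf H$, define
$$\boldsymbol\Sigma(t)=\Big([(1-t)\mathbf C'+t\delta\mathbf I]\oplus[t\mathbf C''+(1-t)\delta\mathbf I]\Big)+\delta t(1-t)\mathbf I+\mathbf H$$
and $\mathbf C(t)=\operatorname{corr}(\boldsymbol\Sigma(t))$.

For $\mathbf H=\mathbf 0$, the endpoints are $\mathbf C'\oplus\mathbf I$ and $\mathbf I\oplus\mathbf C''$, and $\mathbf C(\frac12)\to\mathbf C'\oplus\mathbf C''$ as $\delta\to0$. Fix a small $\delta$. For all small $\mathbf H$, the curve is positive definite and $\mathcal J(\mathbf C(\frac12))$ exceeds both endpoint values.

We require each off-diagonal entry of $\mathbf H$ to be negative where that of $\mathbf C'\oplus\mathbf C''$ is negative, and positive elsewhere. This leaves a nonempty open set of matrices $\mathbf H$, for which no $\mathbf C(t)$ has a zero entry.

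2) Let $S$ be a set of $k_1\ge2$ datasets whose complement has size $k_2\ge2$. Let $\mathcal B_S$ be the set of symmetric matrices that have an invariant subspace
$$\mathcal W=\mathcal W_1\oplus\mathcal W_2\notin\{\{\mathbf 0\},\mathbb R^K\},\qquad\mathcal W_1\subseteq\mathbb R^S,\quad\mathcal W_2\subseteq\mathbb R^{S^c}.$$
Write $j_i=\dim\mathcal W_i$ and $j=j_1+j_2$. Invariance of a given $\mathcal W$ imposes $j(K-j)$ independent linear conditions, and $\mathcal W$ has $j_1(k_1-j_1)+j_2(k_2-j_2)$ parameters. The difference is
$$j_1(k_2-j_2)+j_2(k_1-j_1)\ge2.$$
So the semialgebraic set $\mathcal B_S$ has codimension at least two.

The same bound holds within the correlation matrices without zero entries. To see this, consider the map
$$(\mathbf C,\mathbf Q,\gamma_1,\gamma_2)\mapsto\mathbf Q\mathbf C\mathbf Q^{\mathsf T}+(\gamma_1\mathbf I_S\oplus\gamma_2\mathbf I_{S^c}),\qquad\mathbf Q\in O(k_1)\times O(k_2).$$
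It is a submersion into the symmetric matrices. Indeed, at $\mathbf Q=\mathbf I$, varying $\mathbf C$ gives all off-diagonal directions. A rotation of two coordinates $k,l$ in the same group changes the diagonal at the rate $\pm2c_{kl}(\mathbf e_k-\mathbf e_l)\neq\mathbf 0$, and $\gamma_1,\gamma_2$ change the two block traces. Other $\mathbf Q$ follow by conjugation. The image lies in $\mathcal B_S$ exactly when $\mathbf C$ does, and preimages under a submersion preserve the codimension bound.

Consequently, the covariance matrices without zero entries whose correlation matrix lies in some $\mathcal B_S$ have codimension at least two. The translations $\mathbf H$ for which our curve meets this set have measure zero. Fix an $\mathbf H$ for which it does not.

Let $t_*\in(0,1)$ maximize $\mathcal J(\mathbf C(t))$, and put $\mathbf C_*=\mathbf C(t_*)$, with centered spectrum $\boldsymbol\mu_*$. Let $\mathbf C_{*,S}$ be its pinching along $S$ and $S^c$. For $1\le j<K$, choose $j$ leading eigenvectors of $\mathbf C_{*,S}$, each supported on $S$ or on $S^c$. The projection $\mathbf P$ onto their span satisfies $\operatorname{tr}(\mathbf P\mathbf C_{*,S})=\operatorname{tr}(\mathbf P\mathbf C_*)$, and its range is not invariant under $\mathbf C_*$.

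By (F3), the sum of the $j$ largest eigenvalues is therefore strictly smaller for $\mathbf C_{*,S}$ than for $\mathbf C_*$. So the centered spectrum of $\mathbf C_{*,S}$ is majorized by $\sigma\boldsymbol\mu_*$ for some $0<\sigma<1$, and (O3) gives
$$\mathcal J(\mathbf C_{*,S})<\mathcal J(\mathbf C_*),\qquad2\le|S|\le K-2. \tag{11}$$

3) Let $\mathbf C_{\mathbf s_1}=\mathbf C(t_*-\varepsilon)$, $\mathbf C_{\mathbf s_2}=\mathbf C(t_*+\varepsilon)$, and $\mathbf C_{\mathbf s_n}=\mathbf I$ for $n\ge3$. Signs do not affect $\mathcal J$, so we ignore them. Consider a separating CCV that uses source 1 on $S$ and source 2 elsewhere.

If $2\le|S|\le K-2$, its covariance tends to $\mathbf C_{*,S}$ as $\varepsilon\to0$. By (11), its value is below $\mathcal J(\mathbf C_*)$ for small $\varepsilon$. For any other $S$, its covariance is a pinching of $\mathbf C_{\mathbf s_1}$ or $\mathbf C_{\mathbf s_2}$, so its value is at most $\mathcal J(\mathbf C_*)$. Using sources $n\ge3$ only pinches further. Thus no separating CCV exceeds $\mathcal J(\mathbf C_*)$.

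The correlation matrix of a sum of two covariance matrices has the form (1), where the squared weights are the shares of the two summands in each variance. Hence
$$\mathbf C_\circ=\operatorname{corr}\big(\boldsymbol\Sigma(t_*-\varepsilon)+\boldsymbol\Sigma(t_*+\varepsilon)\big)=\operatorname{corr}\big(\boldsymbol\Sigma(t_*)-\delta\varepsilon^2\mathbf I\big)$$
is the covariance matrix of a feasible CCV. We can write $\mathbf C_*-\mathbf I=\sigma\mathbf D(\mathbf C_\circ-\mathbf I)\mathbf D$, with $0<\sigma<1$ and $\mathbf D$ diagonal with entries in $(0,1]$.

Scaling one row and column of a zero-diagonal matrix by a factor in $[0,1]$ yields a convex combination of that matrix and a sign-changed copy. So (F2) and (O3) give $\mathcal J(\mathbf C_*)<\mathcal J(\mathbf C_\circ)$. A feasible CCV thus beats all of the finitely many separating ones. This strict inequality persists in a neighborhood of the model. □

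### E. Proof of Proposition 1

*Proof.* 1) Suppose that SCV 1 has the best extreme eigenvalue. By (8), this eigenvalue is the optimum. Let $\mathbf p$ be a corresponding unit eigenvector of an optimal $\mathbf C_{\mathbf u_1}$. Then (8) forces $\mathbf D_{1n}\mathbf p=\mathbf 0$ for $n\ne1$, and makes $\mathbf D_{11}\mathbf p$ an extreme eigenvector of $\mathbf C_{\mathbf s_1}$. So $\mathbf p$ has no zero entry, and $\mathbf D_{1n}=\mathbf 0$ for $n\ne1$. The later stages follow by induction.

If the conditions fail, then some $\mathbf C_{\mathbf s_n}$ shares an eigenvalue with another $\mathbf C_{\mathbf s_m}$, or with its own submatrix obtained by deleting some row and column $k$. Each case is the vanishing of a resultant that is not identically zero. For the first, take two different equicorrelation matrices with positive correlations. For the second, take an irreducible tridiagonal matrix with $k$ as an end index. The exceptional models thus have measure zero.

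2) At a maximizer, the pinching in step 1 of Appendix B preserves the spectrum, by (F2). It therefore preserves the Frobenius norm and removes only zeros. Hence $\mathbf D_{jn}\mathbf C_{\mathbf s_n}=\mathbf C_{\mathbf u_j}\mathbf D_{jn}$ for all $j,n$.

This identity and its transpose show that $\mathbf D_{jn}^2$ commutes with $\mathbf C_{\mathbf s_n}$. Since $\mathbf C_{\mathbf s_n}$ is not a permuted block-diagonal matrix, $\mathbf D_{jn}^2$ is a multiple of $\mathbf I$. So $\mathbf D_{jn}\ne\mathbf 0$ implies $\mathbf C_{\mathbf u_j}=\boldsymbol\Gamma\mathbf C_{\mathbf s_n}\boldsymbol\Gamma$ for a sign matrix $\boldsymbol\Gamma$. By identifiability, this can hold for only one $n$. □

### F. Proof of Theorem 4

We reduce from the NP-complete maximum cut problem [16]. Given a graph on $q\ge2$ vertices and an integer $0\le w\le q^2$, call the instance *positive* if some bipartition leaves at most $w$ edges uncut, and *negative* otherwise. The proof has four steps.

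1) Construct a model with one path like that of Example 1 for each vertex.
2) Show that `ssqcor` mixes the sources for positive instances.
3) Show that it achieves JBSS, with a quadratic margin, for negative instances.
4) Transfer both statements to `genvar`.

*Proof.* 1) Put
$$\epsilon=\frac1{4q^2},\qquad\delta=\frac{\epsilon^2}{40q},\qquad\beta=\frac34q+\frac34\epsilon^2\Big(w+\frac12\Big)<q.$$
With $\Lambda=4q/\delta$, let $W=\frac12(\Lambda-\frac\beta{3\Lambda})$ and $W'=\frac12(\Lambda+\frac\beta{3\Lambda})$. Then $q/\delta\le W<W'\le2W$ and $W'^2-W^2=\beta/3$.

There are $K=2q+5$ datasets, labeled $o_1,o_2,z_1,z_2,z_3$ and $x_i,y_i$ for $i=1,\dots,q$. Define symmetric matrices $\mathbf E_1$ and $\mathbf E_2$ whose only nonzero entries are the following.

| Pair of datasets | $\mathbf E_1$ | $\mathbf E_2$ |
|---|---|---|
| $o_1o_2$ | $2W$ | $W$ |
| $z_1z_2,\ z_1z_3,\ z_2z_3$ | $W$ | $-W'$ |
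| $o_1x_i,\ x_iy_i,\ y_iz_1$ | $1$ | $1$ |
| $x_ix_j$ for each edge $ij$ | $\epsilon$ | $-\epsilon$ |

Let $\mathbf C_{\mathbf s_n}=\mathbf I+\eta\mathbf E_n$, where
$$\kappa=\frac{\epsilon^2}{20K},\qquad B=16KW,\qquad\eta=\frac{\kappa}{8KB^3}.$$
These matrices are positive definite, and their entries are rationals with $O(\log q)$ bits. Their common support graph is connected, and their $o_1o_2$ entries differ in magnitude. So the model is identifiable.

Up to signs, every CCV has the form (6) with $\boldsymbol\theta\in[-\frac\pi2,\frac\pi2]^K$. We denote each angle by the label of its dataset. The covariance matrix of the CCV is $\mathbf I+\eta\mathbf M(\boldsymbol\theta)$, where
$$m_{kl}(\boldsymbol\theta)=[\mathbf E_1]_{kl}\cos\theta_k\cos\theta_l+[\mathbf E_2]_{kl}\sin\theta_k\sin\theta_l.$$
Thus `ssqcor` minimizes $L(\boldsymbol\theta)=\sum_{k<l}\big(m_{kl}(\mathbf 0)^2-m_{kl}(\boldsymbol\theta)^2\big)$.

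By the Cauchy–Schwarz inequality, the pair $o_1o_2$ contributes at least $3W^2\max(\sin^2o_1,\sin^2o_2)$ to $L$. The entry for $z_kz_l$ is $W\cos(z_k+z_l)-(W'-W)\sin z_k\sin z_l$. Its square is at most $W^2\cos^2(z_k+z_l)+\frac\beta3|\sin z_k\sin z_l|$. Therefore
$$L\ge W^2\Pi+R-\frac\beta3\sum_{k=1}^3\sin^2z_k, \tag{12}$$
where
$$\Pi=\sin^2o_1+\sin^2o_2+\sum_{k<l}\sin^2(z_k+z_l)$$
and $R$ is the exact contribution of the last two rows of the table:
$$R=\sum_i\big[\sin^2(x_i-o_1)+\sin^2(y_i-x_i)+\sin^2(z_1-y_i)\big]+\epsilon^2\sum_{\text{edges }ij}\sin^2(x_i+x_j).$$

2) Every separating point has $L\ge0$. Indeed, its angles lie in $\{0,\pm\frac\pi2\}$. If $\Pi\ne0$, then $L\ge W^2-\beta>0$. If $\Pi=0$, then $o_1=0$ and there are two possibilities. Either all $z_k=0$, so that $L\ge R\ge0$. Or all $|z_k|=\frac\pi2$, so that each bracket in $R$ is at least one and $L\ge q-\beta>0$.

For a positive instance, take $o_1=o_2=0$, $z_k=\frac\pi2$, and $(x_i,y_i)=\pm(\frac\pi6,\frac\pi3)$, with signs given by the bipartition. Then
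$$L\le\tfrac34q+\tfrac34\epsilon^2w-\beta=-\tfrac38\epsilon^2. \tag{13}$$
So no optimum is separating.

3) For a negative instance, we show that
$$L(\boldsymbol\theta)\ge\kappa\|\boldsymbol\theta\|^2. \tag{14}$$
Since $\kappa\|\boldsymbol\theta\|^2\le\epsilon^2/8$, we may assume $L\le1$. Then (12) gives $\Pi\le(1+\beta)/W^2\le\delta^2$. So $o_1$, $o_2$, and all sums $z_k+z_l$ are within $2\delta$ of $\pi\mathbb Z$.

The identity $2z_1=(z_1+z_2)+(z_1+z_3)-(z_2+z_3)$ and its permutations put each $z_k$ within $3\delta$ of $\frac\pi2\mathbb Z$. In view of the sums, either all $z_k$ are within $3\delta$ of $0$, or all are within $3\delta$ of $\pm\frac\pi2$.

In the first case,
$$\sum_{k<l}\sin^2(z_k+z_l)\ge\tfrac12\sum_{k<l}(z_k+z_l)^2\ge\tfrac12\sum_k\sin^2z_k.$$
Apply $\sin^2(x-o)\ge\frac12\sin^2x-\sin^2o$ to the first and third terms of each bracket in $R$. Since $W^2\ge4q+1$, (12) gives $L\ge\frac12\sum_k\sin^2\theta_k\ge\|\boldsymbol\theta\|^2/5$.

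In the second case, replacing $o_1$ by $0$ and $z_1$ by $\frac\pi2$ changes $R$ by at most $5q\delta=\epsilon^2/8$. Put $d_i=\big||x_i|-\frac\pi6\big|$. After the replacement, the $i$th bracket equals
$$\tfrac34+\tfrac14\big|1-e^{2\mathrm ix_i}+e^{2\mathrm iy_i}\big|^2\ge\tfrac34+\big(|\sin x_i|-\tfrac12\big)^2\ge\tfrac34+\tfrac19d_i^2.$$
The signs of the $x_i$, with zero counted as positive, define a bipartition. It leaves at least $w+1$ edges uncut. Since $\sin^2$ is 1-Lipschitz, the edge terms sum to at least $\epsilon^2\big(\frac34(w+1)-q\sum_id_i\big)$. Moreover,
$$\sum_i\big(\tfrac19d_i^2-q\epsilon^2d_i\big)\ge-\tfrac94q^3\epsilon^4\ge-\tfrac18\epsilon^2.$$
Altogether,
$$L\ge\tfrac34q+\tfrac34\epsilon^2(w+1)-\tfrac14\epsilon^2-\beta=\tfrac18\epsilon^2.$$

This proves (14). The first CCV is therefore $\mathbf s_1$ up to signs, and the constraints force the second to be $\mathbf s_2$ up to signs.

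4) The matrix $\mathbf M$ and its first two derivatives along any unit direction have spectral norm at most $4(\|\mathbf E_1\|+\|\mathbf E_2\|)\le B$. Since $\eta B\le\frac12$ and $\operatorname{tr}\mathbf M=0$,
$$-\eta^{-2}\log\det(\mathbf I+\eta\mathbf M)=\sum_{k<l}m_{kl}^2+\rho,\qquad\rho=\sum_{j\ge3}\frac{(-1)^j}j\eta^{j-2}\operatorname{tr}\mathbf M^j.$$
Second directional derivatives of $\rho$ are bounded in magnitude by
$$K\sum_{j\ge3}j\eta^{j-2}B^j\le8K\eta B^3=\kappa.$$
The function $\rho$ is even in $\boldsymbol\theta$, so its gradient vanishes at $\mathbf 0$. Hence
$$|\rho(\boldsymbol\theta)-\rho(\mathbf 0)|\le\tfrac\kappa2\|\boldsymbol\theta\|^2\le\tfrac1{16}\epsilon^2.$$

Now `genvar` minimizes $L(\boldsymbol\theta)-\rho(\boldsymbol\theta)+\rho(\mathbf 0)$. For a negative instance, this is at least $\frac\kappa2\|\boldsymbol\theta\|^2$ by (14), so JBSS is achieved. For a positive instance, it is at least $-\frac1{16}\epsilon^2$ at every separating point and at most $-\frac5{16}\epsilon^2$ at the point in (13). So no optimum is separating. □
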